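# Driver genes and overlapping pathways without background mutation rates: a stopping-time model and algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Tests for recurrently mutated cancer genes depend on the *background mutation rate* (BMR) of each gene, which is hard to estimate. Methods based on mutual exclusivity avoid the BMR, but they search over sets of genes, and their guarantees assume a simple pathway structure.

**Results:** We study a model in which mutations arrive independently at unknown gene-specific rates, with an overall speed that may differ between patients. Every lineage is sequenced when its genotype first satisfies an unknown monotone rule. In this model mutation frequencies are always proportional to background rates. Nevertheless, we prove that the fraction of tumors triggered by a gene equals an explicit weighted count of its mutations, with weights that depend only on mutation burden. The formula holds for any monotone rule and does not involve the BMR.

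The formula gives a linear-time algorithm. Suppose each of $n$ genes has at most $q\le 1/2$ expected mutations per patient, and a moment condition holds, as it always does when patients share one rule. Then $O(q\varepsilon^{-2}\ln n)$ patients suffice to estimate all the fractions within $\varepsilon\le q$. When rules may vary between patients and $2/n\le\varepsilon\le q/144$, this is optimal even for methods that know the BMR.

When the rule is that each of $t$ pathways must be mutated, we also recover all the pathways exactly. They may overlap extensively, provided each is mutated strictly before any given other with probability at least a fixed constant. The time and the number of patients are polynomial in $t$, $n$, and the inverse of the smallest share of a gene in its pathway's rate.

**Conclusions:** In this model, finding driver genes requires neither the BMR nor knowledge of how the genes cooperate. The assumption that lineages are followed until diagnosis cannot simply be dropped.

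**Keywords:** Cancer, Driver mutations, Overlapping pathways, Background mutation rate, Stopping times, Sample complexity

## Background

A tumor genome contains a few *driver* mutations, which contributed to the disease, among many *passenger* mutations, which did not. The usual way to separate them is to compare the mutation frequency of each gene with its BMR. Background rates vary widely between genes and between patients, and errors in their estimates produce false discoveries [1].

Vandin, Upfal and Raphael [2,3] showed that pathway structure can replace the BMR. In their two generative models, each patient has exactly one driver mutation in a pathway of $k$ genes. In the D>P model these genes are mutated more often than passengers. In the D=P model all genes are mutated equally often, so frequency tests fail. In both models, for passenger probabilities of order $1/k$, a greedy search finds the pathway among $n$ genes from $O(k^4\ln n)$ patients. Their analysis covers disjoint pathways and a single passenger probability, and they ask for models in which this probability varies by gene.

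Later work bounded the number of patients needed to find a mutually exclusive set [4], searched for several such sets at once [5], and tested exclusivity under heterogeneous rates [6]. All of these approaches specify in advance the pattern that drivers should form. Real pathways overlap and cooperate in ways that are largely unknown. This raises two questions. Can driver genes be found when both the BMR and the form of cooperation are unknown? Can heavily overlapping pathways be recovered efficiently?

### Our contribution

We answer both questions in a model that differs from those of [3] in how the cohort arises. There, patients are viewed as the members of a population who carry a driver mutation. Here, mutations accumulate *until* they cause a tumor. We also use mutation counts rather than a binary matrix. The D=P phenomenon then holds for every rule: driver genes are mutated exactly as often as their background rates predict (Fact 1).

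Our main result is an identity (Theorem 1). Let $N_g$ be the number of mutations of gene $g$ in a tumor, let $B=\sum_gN_g$ be the tumor's burden, and let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. For any monotone rule on genotypes, the probability $\pi_g$ that a mutation of $g$ completed the rule is

$$\pi_g=\mathbf E\left[N_g\left(\frac{\mathbf E[BH_B]}{\mathbf E[B]}-H_{B-1}\right)\right].\tag{1}$$

The right side uses no rates, no healthy controls, and no information about the order of the mutations. It yields a single gene test (Theorem 2). Knowing the BMR cannot improve the worst-case accuracy of this test by more than a constant factor (Theorem 3). For one pathway of $k$ genes with equal rates, the test needs $O(k\ln n)$ patients.

We then show that any number of overlapping pathways can be recovered in polynomial time, if all of them must be mutated and none is nearly implied by another (Theorem 4). For example, with equal rates and equal pathway sizes, two pathways may share 90% of their genes. No pathway needs a gene of its own.

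Several earlier ideas are related to the identity. Waiting-time models of exclusivity appear in [7], and genotype-dependent observation times in [8]. The tendency of cancer genes to be relatively enriched in tumors of low burden was observed empirically in [9]. In reliability theory, $\pi_g$ is the Barlow–Proschan importance of a component [10], a form of Shapley value. Data of our type are called autopsy data there, and are studied for a known system structure in [11]. Our proof can be read as equating a likelihood-ratio derivative [12] with a pathwise derivative. We have not found (1) in this literature.

The pathway rule is a monotone CNF formula. From ordinary random examples, such formulas are learnable in quasi-polynomial time [13], and in general not by polynomially many statistical queries [14]. Theorem 4 uses both the separation of the pathways and the different form of our data. Its proof adapts the iterated projection of moment tensors of Liu and Li [15] (see also [16]), and the random contraction used in Jennrich's algorithm [17].

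## Methods

### A stopping-time model for somatic mutations

Let $\mathcal G$ be a set of $n$ genes. In each patient, the mutations of gene $g$ arrive as a Poisson process $N_g(u)$ of unknown rate $\lambda_g>0$, independently across genes. For $M\subseteq\mathcal G$ we write $\lambda(M)=\sum_{g\in M}\lambda_g$. The variable $u$ is *molecular time*, that is, cumulative mutational exposure. It may run at a different and changing speed in each patient.

The patient is sequenced at a molecular age $T\in(0,\infty)$. This age is a function of the mutation history and of an independent variable $\omega$ that describes the patient. We make two assumptions.

1. *No anticipation.* Whether $T<u$ is determined by $\omega$ and the mutations before time $u$.
2. *Monotonicity.* Adding a mutation to the history never increases $T$.

Write $N_g=N_g(T)$ and $q_g=\mathbf E[N_g]$. The mutation matrix $A$ has $m$ independent rows, each distributed as $N=(N_g)_{g\in\mathcal G}$.

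The main case is a *genotype rule*. Here $\omega$ determines a nonempty set $U\subseteq\mathbb N^{\mathcal G}$ that is closed under adding mutations and does not contain $0$, and

$$T=\min\{u:N(u)\in U\}.$$

The set $U$ is otherwise arbitrary and may differ between patients. The mutation at time $T$ is the *trigger*, and $\pi_g$ is the probability that it lies in $g$.

We call $g$ a *driver gene* if, with positive probability, there is an $x\notin U$ with $x+e_g\in U$. The process reaches any such $x$ with positive probability, so the driver genes are exactly those with $\pi_g>0$.

Triggers also represent the other drivers of a tumor. Call a mutation *essential* if deleting it takes $N$ out of $U$. All orderings of a given collection of mutations are equally likely, and an ordering first enters $U$ at its last step exactly when its last mutation is essential. Hence, given $N$ and $U$, the trigger is uniform among the essential mutations.

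Our algorithms are stated in terms of the pairs $(N,T)$, but **for genotype rules $T$ need not be observed**. Choose the time unit so that $\lambda(\mathcal G)=1$. The waiting times between mutations are then standard exponentials, independent of $\omega$ and of the sequence of mutated genes. So, given $N$, the age $T$ has the Gamma distribution with shape $B$ and scale 1. Drawing $T$ from this distribution produces a pair with exactly the right law.

## Results

### Finding driver genes

Let $T^{g,u}$ be the value of $T$ after a mutation of $g$ is inserted at time $u$. By our two assumptions, $u\le T^{g,u}$ if and only if $u\le T$, and in that case $u\le T^{g,u}\le T$.

We use the Mecke formula [18, Chapter 4]. For the mutation history $\Xi$ and any $h\ge0$, it states that

$$\mathbf E\sum_{u:(g,u)\in\Xi}h(u,\Xi)=\lambda_g\int_0^\infty\mathbf E\,h\big(u,\Xi\cup\{(g,u)\}\big)\,du.$$

The same holds for sums over ordered pairs of distinct mutations, with factor $\lambda_g^2$ and both mutations inserted. Taking $h=\mathbf 1[u\le T]\,\varphi(T)$ gives

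$$\mathbf E[N_g\,\varphi(T)]=\lambda_g\,\mathbf E\int_0^T\varphi(T^{g,u})\,du.\tag{2}$$

This extends to signed $\varphi$ when the right side converges absolutely. The case $\varphi=1$ is Wald's identity.

**Fact 1.** *Every gene, driver or passenger, satisfies $q_g=\lambda_g\mathbf E[T]$.*

Thus no gene shows an excess of mutations over its background. We look instead at which patients carry the mutations. Define the *score*

$$s_g=\mathbf E[N_g(c-\ln T)],\qquad c=\frac{\mathbf E[T\ln T]}{\mathbf E[T]}.$$

It does not depend on the time unit.

**Theorem 1.** *Suppose $\mathbf E[T^2]<\infty$.*

*(a) For every rule satisfying the two assumptions,*
$$s_g=\lambda_g\,\mathbf E\int_0^T\ln\frac{T}{T^{g,u}}\,du\ \ge 0.$$
*In particular, $s_g=0$ if mutations of $g$ do not affect $T$.*

*(b) Suppose a genotype rule is met at time $T_0$, and $T=T_0+\Delta$ for a delay $\Delta\ge0$ that depends only on $\omega$. Then $s_g=\mathbf E\big[\mathbf 1[\text{the trigger is in }g]\;T_0/T\big]$.*

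*(c) For a genotype rule without delay, $s_g=\pi_g$ and (1) holds.*

*Proof.* For $u\le T$ we have $|\ln T^{g,u}|\le|\ln u|+|\ln T|$, so (2) applies to $\varphi=\ln$. By Fact 1, $c\,\mathbf E[N_g]=\lambda_g\mathbf E[T\ln T]$. Subtracting (2) gives (a).

For (b), let $T_g\le T_0$ be the first time at which $N(u)+e_g\in U$. A mutation inserted after $T_0$ has no effect. If it is inserted at $u\le T_0$, the rule is met at time $\max(u,T_g)$. Therefore

$$\int_0^T\ln\frac{T}{T^{g,u}}\,du=\int_0^{T_0}\int_{\max(u,T_g)}^{T_0}\frac{dv}{v+\Delta}\,du=\int_{T_g}^{T_0}\frac{v}{v+\Delta}\,dv.$$

For almost every $v$, a mutation of $g$ inserted at time $v$ is itself the trigger exactly when $T_g<v<T_0$. The Mecke formula then gives

$$\mathbf E\left[\mathbf 1[\text{the trigger is in }g]\,\frac{T_0}{T_0+\Delta}\right]=\lambda_g\,\mathbf E\int_{T_g}^{T_0}\frac{v}{v+\Delta}\,dv,\tag{3}$$

which proves (b).

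For (c), take $\Delta=0$. With $\lambda(\mathcal G)=1$ and $\gamma_E$ Euler's constant, the Gamma law of $T$ gives

$$\mathbf E[T\mid N]=B,\qquad \mathbf E[\ln T\mid N]=H_{B-1}-\gamma_E,\qquad \mathbf E[T\ln T\mid N]=B(H_B-\gamma_E).$$

Substituting these in the definition of $s_g$ gives (1). □

To estimate the scores we need the moment condition

$$\mathbf E[T^3]\le R\,\mathbf E[T]^3<\infty.\tag{4}$$

**Lemma 1.** *If all patients share one genotype rule, then (4) holds with $R=6$.*

*Proof.* If $N(u+v)\notin U$, then neither $N(u)$ nor the independent increment $N(u+v)-N(u)$ is in $U$. Hence $\Pr[T>u+v]\le\Pr[T>u]\Pr[T>v]$, the "new better than used" property of reliability theory. It follows that $T$ has an exponential tail, and

$$\tfrac16\mathbf E[T^3]=\iiint_{\mathbb R_+^3}\Pr[T>u_1+u_2+u_3]\,du_1du_2du_3\le\mathbf E[T]^3.\qquad\square$$

**Algorithm 1 `BurdenScore`**

**Input:** An $m\times n$ count matrix $A$, the ages $T_i$ (simulated for genotype rules), and $\delta\le1/2$.

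**Output:** An estimate $\hat s_g$ for every gene.

1. Split the patients into $\lceil8\ln(n/\delta)\rceil$ groups of equal size $m'$, discarding any remainder.
2. In each group compute $\hat c=\sum_iT_i\ln T_i\big/\sum_iT_i$.
3. In each group compute $\frac1{m'}\sum_iA_{ig}(\hat c-\ln T_i)$ for every $g$.
4. Return for each gene the median over the groups.

The running time is linear in the size of $A$.

**Theorem 2.** *Assume (4). There is a constant $C$, depending only on $R$, such that if $m\ge C\ln(n/\delta)$, then with probability at least $1-\delta$,*

$$|\hat s_g-s_g|\le C\sqrt{\frac{(q_g+q_g^2)\ln(n/\delta)}{m}}\qquad\text{for all }g\in\mathcal G.$$

*Proof.* Implied constants depend only on $R$. Choose the time unit so that $\mathbf E[T]=1$. Then $\lambda_g=q_g$ and $0\le c\le R$. Put $\varphi(u)=c-\ln u$. Since $\varphi$ is monotone, $\varphi(v)^2\le\varphi(u)^2+\varphi(T)^2$ whenever $u\le v\le T$.

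Apply the Mecke formula to single mutations and to pairs. For a pair, let $u$ be the later time. A pair contributes only if the age after both insertions lies in $[u,T]$. We obtain

$$\mathbf E[N_g\varphi(T)^2]\le q_g\,\mathbf E\int_0^T\big(\varphi(u)^2+\varphi(T)^2\big)\,du,$$

$$\mathbf E[N_g(N_g-1)\varphi(T)^2]\le2q_g^2\,\mathbf E\int_0^Tu\big(\varphi(u)^2+\varphi(T)^2\big)\,du.$$

Both integrals are $O(1+T^3)$, so $\mathbf E[N_g^2\varphi(T)^2]=O(q_g+q_g^2)$. The same argument with $\varphi=1$ gives $\mathbf E[N_g^2]=O(q_g+q_g^2)$.

Let a bar denote the average over one group. The error of that group is

$$\big(\overline{N_g\varphi(T)}-s_g\big)-\overline{N_g}\cdot\overline{T\varphi(T)}\big/\,\overline T.$$

The variable $T\varphi(T)$ has mean $0$ and variance $O(1)$. By the inequalities of Chebyshev and Markov, each of the following fails with probability at most $1/16$:

- $|\overline{N_g\varphi(T)}-s_g|=O\big(\sqrt{(q_g+q_g^2)/m'}\big)$;
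- $|\overline{T\varphi(T)}|=O(1/\sqrt{m'})$;
- $\overline T\ge1/2$;
- $\overline{N_g}\le16q_g$.

So each group has the claimed accuracy with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $\delta/n$. A union bound over the genes completes the proof. □

Combining Theorems 1 and 2 with Lemma 1 gives a test.

**Corollary 1.** *Suppose all patients share one genotype rule, $q_g\le q\le1$ for all $g$, and $\varepsilon\le q$. With $O(q\varepsilon^{-2}\ln(n/\delta))$ patients and probability at least $1-\delta$, the set $\{g:\hat s_g>\varepsilon/2\}$ contains every gene with $\pi_g\ge\varepsilon$ and no passenger gene.*

The implied constant is absolute. It does not depend on the rule or on the number of driver genes.

For example, let all rates be equal, and let the rule be a mutation in one pathway of $k$ genes. Each patient has exactly one mutation in the pathway, and every gene has $q_g=1/k$. This is the counterpart of the D=P model with $q=1/k$, and $O(k\ln(n/\delta))$ patients recover the pathway. There is no conflict with the failure of frequency tests in [3], because our test uses the variation in burden that stopping creates.

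We next show that knowing the BMR does not help in the worst case.

**Theorem 3.** *Let $q\le1/2$ and $2/n\le\varepsilon\le q/144$. Consider genotype rules, possibly varying between patients, that satisfy (4) with $R=8$ and have all $q_g\le q$. Estimating every $\pi_g$ within $\varepsilon$ with probability at least $1/2$ takes $\Theta(q\varepsilon^{-2}\ln n)$ patients in the worst case. The lower bound holds even if all rates are equal and known, and $T$ is observed.*

*Proof.* The upper bound is Theorem 2. For the lower bound, let all rates be $1/n$, and let $b=\lfloor qn/2\rfloor\ge qn/4$. Each patient draws $h$ and $h'$ independently and uniformly from $\{b+1,\dots,2b\}$. Write $|x|=\sum_gx_g$. Define three laws of $N$:

- $P_0$ arises from the rule "$|x|\ge h$".
- $Q_g$ arises from the rule "$|x|\ge h$, or both $|x|\ge h'$ and $x_g\ge1$".
- $P_g=(1-\rho)P_0+\rho Q_g$, where $\rho=144\varepsilon/q\le1$.

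Always $b<B\le2b$. Hence every gene has at most $q$ expected mutations, and $\mathbf E[T^3]\le2b(2b+1)(2b+2)\le8\,\mathbf E[T]^3$. The law of $T$ given $N$ is the same in all instances, so we may ignore $T$.

Under $Q_g$, the trigger is in $g$ whenever the first mutation of $g$ is the $j$th mutation overall and $h'\le j\le h$. This has probability at least

$$\sum_{j=b+1}^{2b}\frac1{2n}\cdot\frac{(j-b)(2b-j+1)}{b^2}\ge\frac b{12n}\ge\frac q{48}.$$

So under $P_g$ we have $\pi_g\ge3\varepsilon$. By symmetry, every other gene has trigger probability at most $1/(n-1)<\varepsilon$. An accurate estimator therefore identifies $g$.

If $x_g=0$, then $Q_g(x)=P_0(x)$. Otherwise, condition on the first $|x|$ mutations having counts $x$, where $b<|x|\le 2b$. Under $P_0$ the process stops there with probability $1/b$. Under $Q_g$ it can stop there only if $h=|x|$, or $h'=|x|$, or the last mutation is the only one in $g$. This has probability at most $3/b$. Hence $0\le Q_g(x)/P_0(x)\le3$, and

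$$\mathrm{KL}(P_g\|P_0)\le\chi^2(P_g\|P_0)\le4\rho^2P_0(x_g\ge1)\le4q\rho^2.$$

Fano's inequality gives $4mq\rho^2\ge\frac12\ln n-\ln2$, so $m=\Omega(q\varepsilon^{-2}\ln n)$. □

### Finding overlapping driver pathways

Let $D_1,\dots,D_t\subseteq\mathcal G$ be pathways, with union $\mathcal D$ and rates $\ell_j=\lambda(D_j)$. A pathway is *hit* once one of its genes is mutated. The *pathway rule* is met when all pathways are hit. The pathways are *$\gamma$-separated* if

$$\lambda(D_i\setminus D_j)\ge\gamma\,\lambda(D_i\cup D_j)\qquad\text{for all }i\ne j.$$

This says that $D_i$ is hit strictly before $D_j$ with probability at least $\gamma$. Some such condition is necessary. If it fails for a pair $(i,j)$, then removing $D_j$ from the rule changes a patient's data with probability less than $\gamma$.

**Theorem 4.** *For every $\gamma>0$ there is a constant $C$ with the following property. Suppose all patients follow the pathway rule of $t\ge2$ pathways that are $\gamma$-separated, and $\lambda_g\ge\ell_j/k$ whenever $g\in D_j$. Given $t$, $k$, $\gamma$ and the count matrix of*

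$$m\ge t^C(k\ln n+k^3)$$

*patients, Algorithm 2 outputs exactly $\{D_1,\dots,D_t\}$ with probability at least $9/10$. It uses $O(mn)+t^Ck^{O(1)}$ arithmetic operations.*

The idea is to study lineages that are still free of cancer at a late time. Almost all of them lack exactly one pathway, so they form approximately a mixture of product distributions, one for each pathway. Their genotypes at that time are not observed. We obtain their moments by subtracting the tumors from the unstopped process.

**Algorithm 2 `LatePathways`**

**Input:** A count matrix $A$, and $t,k,\gamma$.

**Output:** The pathways.

1. Choose a time unit, find $\mathcal D$, and estimate its rates (Lemma 2).
2. Repeat $t$ times:
   - Build a list of candidate sets from moment tensors (Lemmas 3 and 4).
   - Select a candidate, correct it to a new pathway, and output it (Lemma 5).

Each step uses fresh patients. We write $\mathrm{poly}(t)$ for a power of $t$ whose exponent depends only on $\gamma$. The parameters are

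$$\zeta=t^{-C_0},\quad r=\left\lceil\tfrac2\gamma\ln\tfrac1\zeta\right\rceil,\quad\Lambda=C_1\ln t,\quad\sigma=\tfrac{\gamma\Lambda}{100},\quad\eta=te^{-50\sigma},\quad\xi=2t\sqrt\eta.$$

The constant $C_0=C_0(\gamma)$ is fixed in Lemma 4. We then take $C_1=C_1(\gamma)$ so large that

$$\Lambda\ge6r,\qquad\sigma\ge\ln(8t),\qquad2r\xi\le\zeta^2.$$

Let $d=|\mathcal D|\le tk$. Step 2 will use $m_2=\mathrm{poly}(t)k^2$ patients. For each of them it uses only whether $T\le1$ and, if so, the value of $T$ and the counts in $\mathcal D$.

**Lemma 2.** *Step 1 needs $\mathrm{poly}(t)(k\ln n+km_2)$ patients. At a cost of $0.05$ in success probability, we may assume in Step 2 that $\mathcal D$ and its rates are known exactly, and that for all $i\ne j$ and $g\in\mathcal D$,*

$$\frac\Lambda2\le\ell_j\le\frac{3\Lambda}\gamma,\qquad\lambda(D_i\setminus D_j)\ge\max\left(\frac{\gamma\ell_i}2,\,50\sigma\right),\qquad\lambda_g\ge\frac1{2k}.\tag{5}$$

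*Proof.* *The time unit.* Use an empirical quantile of $O(e^{2\Lambda})$ ages as the unit. With probability $0.99$ this gives $\frac12e^{-\Lambda}\le\Pr[T>1]\le2e^{-\Lambda}$. Let $\ell=\min_j\ell_j$. Then $e^{-\ell}\le\Pr[T>1]\le te^{-\ell}$, and separation gives $\ell\ge\gamma\ell_j$ for all $j$. Hence

$$\Lambda-1\le\ell_j\le2\Lambda/\gamma,\qquad\lambda(D_i\setminus D_j)\ge\gamma\ell_i,\qquad\lambda_g\ge1/k\ \text{ for }g\in\mathcal D.\tag{6}$$

Also $\gamma/(2\Lambda)\le\mathbf E[T]\le t$.

*The driver genes.* Put $\alpha=e^{-4\Lambda/\gamma}$. At each time in $[1,2]$, the probability that $D_j$ is the only pathway not yet hit is at least $\alpha(1-\eta)\ge\alpha/2$. By (3), $\pi_g\ge\alpha\lambda_g/2$ for all $g\in\mathcal D$.

Let $\mu_g=\max(\lambda_g,1/k)$. With $\mathrm{poly}(t)k\ln n$ patients, Theorem 2 gives $|\hat s_g-\pi_g|\le\alpha\mu_g/10$ for all genes. By Fact 1 and the second moment bound in the proof of Theorem 2, the ratio of median-of-means estimates of $\mathbf E[N_g]$ and $\mathbf E[T]$ gives $\tilde\lambda_g$ with $|\tilde\lambda_g-\lambda_g|\le\mu_g/10$. These bounds hold together with probability $0.99$. They imply

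$$\mathcal D=\{g:\hat s_g\ge\tfrac\alpha4\max(\tilde\lambda_g,1/k)\}.$$

*The rates.* From $m_1$ further patients compute $\hat\lambda_g=\sum_iA_{ig}/\sum_iT_i$ for $g\in\mathcal D$. The variable $N_g-\lambda_gT$ has mean zero and, by Wald's second identity, variance $\lambda_g\mathbf E[T]$. With probability $0.99$ we have $\sum_iT_i\ge m_1\mathbf E[T]/2$. By Markov's inequality, with probability $0.98$,

$$\chi:=\sum_{g\in\mathcal D}\frac{(\hat\lambda_g-\lambda_g)^2}{\lambda_g}\le\frac{400\,d}{m_1\mathbf E[T]}.$$

Take $m_1=\mathrm{poly}(t)km_2$, so that $m_2\chi\le10^{-4}$. Then $(\hat\lambda_g/\lambda_g-1)^2\le k\chi\le10^{-4}$, and (6) implies (5) for the rates $\hat\lambda$.

The Kullback–Leibler divergence between the histories of $\mathcal D$ on $[0,1]$ under $\hat\lambda$ and under $\lambda$ is at most $\chi$. By Pinsker's inequality, the input of Step 2 is within total variation distance $0.01$ of an input generated with rates $\hat\lambda$. □

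Now consider one round of Step 2. Let $J$ index the pathways not yet found, and relabel them so that $D_1$ has the smallest rate among them. For the *unstopped* process at time 1, let $\mathcal E$ be the event that all found pathways are hit and some other pathway is not. Then

$$\mathbf 1_{\mathcal E}=\mathbf 1[\text{all found pathways are hit}]-\mathbf 1[T\le1].$$

Let $Z$ be any vector-valued function of the counts $N(1)$ in $\mathcal D$, possibly randomized. We can estimate $\mathbf E[Z\mathbf 1_{\mathcal E}]$ without bias. The first term is simulated directly. For the second, we extend each patient with $T\le1$ by simulated mutations on $(T,1]$, which gives the correct law by the strong Markov property. With $m'$ patients and $m'$ simulations,

$$\text{the mean squared error is at most }2\,\mathbf E\|Z\|^2/m'.\tag{7}$$

Represent $D_j$ by the unit vector $a_j\in\mathbb R^{d}$ with entries $\sqrt{\lambda_g/\ell_j}$ for $g\in D_j$ and $0$ elsewhere. By (5), for $i\ne j$,

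$$0\le\langle a_i,a_j\rangle=\frac{\lambda(D_i\cap D_j)}{\sqrt{\ell_i\ell_j}}\le1-\frac\gamma2,\qquad\text{so}\qquad\langle a_i,a_j\rangle^r\le\zeta.$$

Tensors carry the Euclidean norm, and $\Pi_W$ denotes orthogonal projection onto $W$.

**Lemma 3.** *Let $1\le p\le3r$, and let $W$ be a subspace of $(\mathbb R^d)^{\otimes p}$. There are $\nu>0$ and weights $w_j\in(0,1]$, depending on $p$ and with $w_1=1$, for which the following holds. From $\mathrm{poly}(t)\dim W$ patients we can compute $\hat S\in W$ such that, with probability at least $1-1/(1000rt)$,*

$$\Big\|\hat S/\nu-\sum_{j\in J}w_j\Pi_Wa_j^{\otimes p}\Big\|\le\xi.$$

*The estimate is a linear combination of projections of rank-one tensors, at most two for each patient.*

*Proof.* Give each mutation present at time 1 an independent uniform color from $\{1,\dots,p\}$. The counts $N^{(i)}_g$ of color $i$ are independent Poisson variables with means $\lambda_g/p$. Put

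$$Y^{(i)}_g=\frac{\lambda_g-pN_g^{(i)}}{\sqrt{\lambda_g}},\qquad Y=Y^{(1)}\otimes\dots\otimes Y^{(p)}.$$

The factors are independent, with mean zero and covariance $pI$. Since $p\le\Lambda/2\le\ell_1$,

$$\mathbf E\|\Pi_WY\|^2=p^p\dim W\le\ell_1^p\dim W.\tag{8}$$

Let $\mathcal Z_j$ be the event that $D_j$ is not hit at time 1. Given $\mathcal Z_j$, the factors remain independent. Each has mean $\sqrt{\ell_j}\,a_j$ and second moment matrix $\ell_ja_ja_j^{\mathsf T}+pI_{\mathcal D\setminus D_j}\preceq\ell_jI$. Therefore

$$\mathbf E[Y\mid\mathcal Z_j]=\ell_j^{p/2}a_j^{\otimes p},\qquad\mathbf E[\langle Y,\Theta\rangle^2\mid\mathcal Z_j]\le\ell_j^p\quad\text{for every unit tensor }\Theta.$$

Partition $\mathcal E$ into events $\mathcal E_j\subseteq\mathcal Z_j$ according to the least $j\in J$ for which $D_j$ is not hit. On $\mathcal Z_j\setminus\mathcal E_j$ a second pathway is not hit, so $\Pr[\mathcal Z_j\setminus\mathcal E_j\mid\mathcal Z_j]\le\eta$ by (5). The Cauchy–Schwarz inequality, applied to each $\Theta$, gives

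$$\mathbf E[Y\mathbf 1_{\mathcal E}]=\sum_{j\in J}e^{-\ell_j}\ell_j^{p/2}\big(a_j^{\otimes p}+F_j\big),\qquad\|F_j\|\le\sqrt\eta.$$

Set $\nu=e^{-\ell_1}\ell_1^{p/2}$ and $w_j=e^{-\ell_j}\ell_j^{p/2}/\nu$. The function $e^{-x}x^{p/2}$ decreases for $x\ge p/2$, so $w_j\le1$. After division by $\nu$, the terms $F_j$ contribute at most $t\sqrt\eta=\xi/2$.

Let $\hat S$ be the estimate of $\mathbf E[\Pi_WY\,\mathbf 1_{\mathcal E}]$. By (7) and (8), the mean squared sampling error of $\hat S/\nu$ is at most $2e^{2\ell_1}\dim W/m'$. Since $e^{2\ell_1}$ and $1/\xi$ are at most $\mathrm{poly}(t)$, Markov's inequality completes the proof. □

The algorithm uses only eigenvectors and level sets, so it does not need to know $\nu$. In the analysis we divide each estimate by its $\nu$.

**Lemma 4.** *From $\mathrm{poly}(t)k^2$ patients and in time $\mathrm{poly}(t)k^{O(1)}$, we can compute at most $td$ sets such that, with probability at least $1-1/(50t)$, one of them satisfies $\lambda(M\triangle D_1)\le\sigma$.*

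*Proof.* We apply Lemma 3 a total of $r+2$ times, and assume that all applications succeed.

*A small subspace near $a_1^{\otimes r}$.* Set $V_0=\mathbb R$. For $s=1,\dots,r$, let $W_s=V_{s-1}\otimes\mathbb R^d$. Apply Lemma 3 with $p=2s$ and $W=W_s\otimes W_s$. View the result as a matrix on $W_s$ and symmetrize it. Let $V_s$ be the span of its top $t$ eigenvectors, or all of $W_s$ if $\dim W_s\le t$.

This matrix is within $\xi$ of $Q=\sum_jw_jx_jx_j^{\mathsf T}$, where $x_j=\Pi_{W_s}a_j^{\otimes s}$. Since $Q$ has rank at most $t$, the discarded eigenvalues are at most $\xi$. So every unit vector $y\in W_s$ orthogonal to $V_s$ satisfies $\langle x_1,y\rangle^2\le y^{\mathsf T}Qy\le2\xi$. Hence

$$\|\Pi_{V_s}a_1^{\otimes s}\|^2\ge\|x_1\|^2-2\xi=\|\Pi_{V_{s-1}}a_1^{\otimes(s-1)}\|^2-2\xi.$$

Put $b_j=\Pi_{V_r}a_j^{\otimes r}$ and $b=b_1/\|b_1\|$. Then $\|a_1^{\otimes r}-b_1\|\le\sqrt{2r\xi}\le\zeta$ and $\|b-b_1\|\le\zeta$. For $j\ne1$ it follows that

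$$|\langle b,b_j\rangle|=|\langle b,a_j^{\otimes r}\rangle|\le3\zeta.$$

*Finding $b$.* Let $b_j'$ be the component of $b_j$ orthogonal to $b$. Lemma 3 with $p=3r$ and $W=V_r^{\otimes3}$ gives a tensor within $10t\zeta$ of

$$b^{\otimes3}+\sum_{j\ne1}w_j(b_j')^{\otimes3}.$$

Contract one factor with a standard Gaussian vector $y\in V_r$, and symmetrize. The resulting matrix is within $10t\zeta\|y\|$ of $\langle b,y\rangle bb^{\mathsf T}+G$, where $G$ acts on $b^\perp$ and is independent of $\langle b,y\rangle$.

Except with probability $1/(200t)$, the number $\langle b,y\rangle$ is at distance at least $1/(200t^2)$ from every eigenvalue of $G$ on $b^\perp$. Except with the same probability, $\|y\|^2\le200t^2$.

By the Davis–Kahan theorem [19], a symmetric perturbation of norm $\epsilon$ moves a unit eigenvector with eigenvalue gap $\beta$ by at most $2^{3/2}\epsilon/\beta$, up to sign. So one of the at most $t$ computed eigenvectors is within $O(t^4\zeta)$ of $\pm b$.

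*Rounding.* Apply Lemma 3 with $p=r+1$ and $W=V_r\otimes\mathbb R^d$, and contract the result with each computed eigenvector. One of the resulting vectors $\hat a\in\mathbb R^d$ is within $O(t^5\zeta)$ of $\pm a_1$, with an absolute implied constant. Fix $C_0$ so that this distance is at most $\gamma/40$.

For each resulting vector, list all nonempty sets $\{g:|\hat a_g|\ge\theta\sqrt{\lambda_g}\}$ with $\theta>0$. There are at most $td$ sets in total. Let $M$ be the set given by the good vector and $\theta=1/(2\sqrt{\ell_1})$. Each gene of $M\triangle D_1$ contributes at least $\lambda_g/(4\ell_1)$ to the squared distance from $\pm a_1$. Therefore

$$\lambda(M\triangle D_1)\le4\ell_1(\gamma/40)^2\le\sigma.$$

*Cost.* Every subspace $W$ used has dimension at most $t^4k^2$. We store $V_s$ by an orthonormal basis, written in the coordinates of $V_{s-1}\otimes\mathbb R^d$. The projection of a rank-one tensor onto $V_s$ then takes $s$ successive matrix–vector products. No tensor with $d^s$ entries is ever formed. □

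**Lemma 5.** *Given at most $td$ sets, one of which satisfies $\lambda(M\triangle D_1)\le\sigma$, we can find some $D_j$ with $j\in J$ exactly. This takes $\mathrm{poly}(t)k^2$ patients and succeeds with probability at least $1-1/(100t)$.*

*Proof.* Let $\Psi(M)=\Pr[\mathcal E\mid M\text{ has no mutation at time }1]$. A union bound gives

$$\Psi(M)\le\sum_{j\in J}e^{-\lambda(D_j\setminus M)}.\tag{9}$$

We have $\frac12e^{-\ell_1}\le\Psi(\emptyset)\le te^{-\ell_1}$. So an estimate of $\Psi(\emptyset)$ within a factor 2 gives $\hat\ell$ with $|\hat\ell-\ell_1|\le\sigma$.

*Selection.* Discard the candidates with $\lambda(M)>\hat\ell+2\sigma$. Estimate $\Psi(M)$ within $e^{-\sigma}/8$ for the others, and accept any one whose estimate is at least $e^{-\sigma}/4$. The good candidate qualifies, because its rate is at most $\ell_1+\sigma$ and

$$\Psi(M)\ge e^{-\sigma}(1-te^{-49\sigma})\ge e^{-\sigma}/2.$$

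Let $M$ be any accepted candidate. By (9), some $j\in J$ has $\lambda(D_j\setminus M)\le\sigma+\ln(8t)\le2\sigma$. Since $\lambda(M)\le\ell_1+3\sigma\le\ell_j+3\sigma$, we get $\lambda(M\setminus D_j)\le5\sigma$. By (5), every other pathway has rate at least $45\sigma$ outside $M\cup D_j$.

*Correction.* For $g\in\mathcal D$, let $\Psi_g$ be the probability of $\mathcal E$ given that, at time 1, $g$ is mutated and no gene of $M\setminus\{g\}$ is. Each pathway other than $D_j$ either contains $g$, or has a mutation outside $M\cup D_j\cup\{g\}$ with probability at least $1-e^{-45\sigma}$. Hence

$$\Psi_g\le te^{-45\sigma}\le e^{-2\sigma}/8\quad\text{if }g\in D_j,\qquad\Psi_g\ge e^{-2\sigma}/2\quad\text{if }g\notin D_j.$$

Estimates within $e^{-2\sigma}/8$ therefore determine $D_j$.

*Cost.* We estimated $O(td)$ conditional probabilities, each to accuracy $1/\mathrm{poly}(t)$. Each conditioning event $\mathcal F$ has known probability at least $1/(\mathrm{poly}(t)k)$. Apply (7) to $Z=\mathbf 1_{\mathcal F}/\Pr[\mathcal F]$, using one batch of patients for $\Psi(\emptyset)$, one for selection and one for correction. By Chebyshev's inequality and a union bound, batches of size $\mathrm{poly}(t)k^2$ suffice. □

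*Proof of Theorem 4.* By Lemmas 4 and 5, each round finds a new pathway with probability at least $1-0.03/t$. The $t$ rounds use $m_2=\mathrm{poly}(t)k^2$ patients. With Lemma 2, the total failure probability is at most $0.08$, and the total number of patients is $\mathrm{poly}(t)(k\ln n+k^3)$. Step 1 takes linear time, and Step 2 takes time $\mathrm{poly}(t)k^{O(1)}$. □

### Limits of the model

We have assumed that every lineage is followed until diagnosis. If the true molecular age is observed, passengers score zero without this assumption. Indeed, suppose that neither $T$ nor inclusion in the cohort depends on the mutations of $g$. Then $\mathbf E[N_g\mid T]=\lambda_gT$ within the cohort, and so $s_g=0$.

The guarantee that drivers are detected does need an assumption on sampling.

**Fact 2.** *Suppose instead that the cohort consists of the individuals with $N(1)\in U$, sequenced at time 1, and that rates are unknown. There are two instances, arbitrarily close in total variation, such that gene $g$ is a passenger in one and carries an essential mutation in over 40% of the patients in the other.*

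*Proof.* Fix a second gene $g'$. In the first instance $\lambda_g=2$ and the rule is $x_{g'}\ge1$. In the second, $\lambda_g=1$ and the rule also requires $x_g\ge h$, where $\Pr[h\le x]=\min(1,2^{x-K})$ for $x=0,1,\dots$

In both cohorts $N_g$ is independent of the other genes. In the second, its law is proportional to $\min(2^x,2^K)/x!$, which tends to the Poisson law with mean 2 as $K\to\infty$. Given $1\le N_g\le K$, we have $h=N_g$ with probability $1/2$. So the fraction of patients with an essential mutation in $g$ tends to $(1-e^{-2})/2>0.43$. □

## Conclusions

We studied driver discovery when sequencing takes place at a stopping time of the mutation process. In this model frequencies carry no signal, but the relation between a gene and the mutation burden gives exactly the fraction of tumors that the gene triggers. This holds for every monotone genotype rule. Under a moment condition it leads to a linear-time estimator, whose worst-case sample size matches that of methods that know the BMR. For pathway rules with constant separation, the overlapping pathways themselves can be recovered in polynomial time.

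The results are theoretical, and we have not tested them on sequencing data. The exponent $C$ in Theorem 4 is large, and that algorithm relies on the model being accurate for rare, late tumors. The model also requires the relative rates of genes to be constant in time and equal across patients. This excludes patient-specific mutational signatures and selection that changes with the genotype. Most importantly, most real lineages never become tumors. By Fact 2, detecting drivers under such sampling requires further assumptions, and it remains open how weak these can be.
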